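# A Separation Theorem for Computing Arbitrary Functions With Effective Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver must evaluate a function of the sender's message and of his own query, while an eavesdropper must observe approximately a prescribed i.i.d. distribution, whatever the message. A separation theorem is proved for all such one-way tasks over every finite-alphabet discrete memoryless wiretap channel with positive effective secrecy capacity. Any code can be replaced by a noiseless protocol that runs on a task-independent channel code. At large block lengths, the relative increase in length and the increase in worst-case error are arbitrarily small, uniformly over all functions. The channel enters only through a single-letter region of common-randomness and communication rates. For total functions and vanishing error, this expresses the block length through one-way communication complexity and the number of messages. The effectively secret identification and $K$-identification capacities follow as special cases. An example shows that separation can fail when several answers are admissible.

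## I. Introduction

A receiver often needs only the answer to a question about the sender's message. In identification (ID) [4], the receiver, Bob, asks whether the message of the sender, Alice, equals one of his choice. The number of messages can then grow doubly exponentially in the block length. Ahlswede's general theory of information transfer [5] admits any family of questions, and contains both ID and transmission.

Such tasks have mostly been analysed one at a time. In $K$-identification, Bob asks whether the message belongs to a set of size $K=e^{n\kappa}$. For a channel of capacity $\mathsf C$, Ahlswede placed the optimal rate between $\mathsf C-2\kappa$ and $\mathsf C-\kappa$. Zhu and Frey [6] recently obtained bounds within a factor of two for Boolean functions of given Hamming weight.

Security constraints affect different tasks differently. Secrecy does not reduce the ID capacity when the secrecy capacity is positive [7]. *Effective secrecy* [8] also requires the output of the eavesdropper, Willie, to resemble a default distribution. Building on [3], Rosenberger, Ibrahim, Bash, Deppe, Ferrara and Pereg [1] bounded the effectively secret ID capacity between $\max I(U;Y)$ and $\max I(X;Y)$, both subject to $I(U;Y)\ge I(U;Z)$ and the default output distribution. They expected the lower bound to be tight. They also asked for a way to introduce auxiliary variables into converses, for ID and for other tasks. The gap remains in [2] and in the survey [9].

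Here, we treat all function tasks at once. If the effective secrecy capacity is positive, the channel is worth exactly two noiseless resources: a common random string of rate $a$ and a link of rate $b$, where
$$a+b\le I(U;Y),\qquad b\le I(U;Y)-I(U;Z).$$
Alice may choose the pair $(a,b)$ according to her message. No joint design of task and channel code does better to first order, at any error level. The conjecture of [1], for these channels, and the tightness of Ahlswede's upper bound are two instances.

The reverse Shannon theorem [10] does not give this result, even without Willie, because it needs free common randomness. Removing that randomness by Newman's theorem [11] costs the doubly iterated logarithm of the number of inputs, which here is of order $n$. We instead prove a covering theorem for channel outputs, and a form of Newman's theorem that does not depend on the number of queries.

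Several ideas are borrowed. The decomposition into regular parts is in the spirit of Austin [12]. The eigenvalue count follows Arora, Barak and Steurer [13]. The sampling argument is modelled on Talagrand [14], and for set membership its conclusion resembles that of Buhrman et al. [15].

Section II gives the definitions, Section III the results, and Section IV two examples. Section V develops the auxiliary results, which Section VI uses to prove the main theorem. Section VII concludes.

## II. Preliminaries

Logarithms are natural, and $[M]=\{1,\dots,M\}$.

### A. Channels

Fix a discrete memoryless wiretap channel $W_{YZ|X}$ with finite alphabets and marginals $W_Y,W_Z$. Fix also a default distribution $Q_Z$. A Markov chain $U-X-YZ$ is *admissible* if $P_XW_Z=Q_Z$. The effective secrecy capacity for transmission [8] is
$$\mathsf C_{\mathsf{EST}}=\max_{\text{admissible}}\,[I(U;Y)-I(U;Z)].$$

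### B. Tasks, codes and protocols

A *task* is a partial function $f:\mathcal M\times\mathcal Q\to\mathcal O$ between finite sets. Alice knows the message $m$, and Bob knows the query $q$. A scheme has *error* $\lambda$ if Bob outputs $f(m,q)$ with probability at least $1-\lambda$ whenever it is defined. Both parties may randomize privately.

An $(n|\lambda,\delta)$ *code* consists of distributions $E_m$ on $\mathcal X^n$ and one decoder on $\mathcal Y^n$ per query. It has error $\lambda$, and its *leakage* satisfies
$$\max_m D(E_mW_Z^n\|Q_Z^n)\le\delta .$$
There is no key and no shared randomness.

A *protocol* with $J$ *modes* is a noiseless scheme of the following form.

1. Alice draws a mode $j\in[J]$ from a distribution $\pi(\cdot|m)$.
2. A coin $r$ is drawn uniformly from $[A_j]$.
3. Alice chooses $k\in[B_j]$ by a randomized *rule* $r\mapsto k$ that depends on $(m,j)$.
4. Bob answers from $(j,r,k)$ and $q$.

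The protocol has *cost in* $\mathcal B\subset\mathbb R^2$ if $(\log A_j,\log B_j)\in\mathcal B$ for all $j$.

### C. Standard tools

Let $\bar d(P,P')$ be the least expected fraction of differing symbols in a coupling of two distributions on strings of length $n$. If strings $B,B'$ differ in an expected fraction at most $t$, then Fano's inequality gives $H(B|B')\le n\varphi(t)$. Here $\varphi$ depends only on the alphabet, and $\varphi(t)\to0$ as $t\to0$. Marton's inequality [16] gives the following.

**Resampling.** Let each $V(\cdot|g)$ be a product distribution, and let $\mathbb E D(P_{B|G}\|V(\cdot|G))\le n\theta$. Then there is a string $B'$, with law $V(\cdot|G)$ given $G$, that differs from $B$ in an expected fraction at most $\sqrt\theta$. Replacing $B$ by $B'$ changes any mutual information by at most $n\varphi(\sqrt\theta)$.

For a random vector $G\in\mathbb R^n$, let $\|G\|=(\mathbb E|G|^2)^{1/2}$. Write $h$ for differential entropy and $\mathsf F(G)=\mathbb E|\nabla\log p(G)|^2$ for Fisher information. Put $G_s=G+\sqrt sN$, with $N$ an independent standard Gaussian. The following hold for $\|G\|<\infty$, also conditionally on another variable.

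- **(G1)** $\mathsf F(G_s)$ is nonincreasing in $s$, is at most $n/s$, and equals $2\,\frac{d}{ds}h(G_s)$.
- **(G2)** $G_s$ and $G_{s+2\tau}$ have a coupling at distance at most $\tau\sqrt{\mathsf F(G_s)}$. This is the speed bound for the heat flow [17, Ch. 8].
- **(G3)** For any $G'$ at distance $\Delta=\|G'-G_s\|$, we have $h(G')\le h(G_s)+\Delta\sqrt{\mathsf F(G_s)}+\Delta^2/(2s)$. Indeed, $h(G')\le-\mathbb E\log p_{G_s}(G')$, and the Hessian of $-\log p_{G_s}$ is at most $1/s$ (cf. [18]).
- **(G4)** Suppose $G$ has independent coordinates in $[1,d]$, and $s\in[s_0,2s_0]$. Then $D(p\|p_{G_s})\le C\,\mathbb E_p|\nabla\log(p/p_{G_s})|^2$, with $C=C(d,s_0)$. This is the logarithmic Sobolev inequality of [19], tensorized.

## III. Results

Let $\mathcal R$ be the set of pairs $a,b\ge0$ such that
$$a+b\le I(U;Y),\qquad b\le I(U;Y)-I(U;Z)\tag{1}$$
for some admissible $U$. By the support lemma, $|\mathcal U|\le|\mathcal X|+2$ suffices, so $\mathcal R$ is compact. It is convex, because a time-sharing variable is independent of $Z$ and can be included in $U$. It contains $[0,\mathsf C_{\mathsf{EST}}/2]^2$, and hence
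$$\mathcal R+[0,\epsilon\mathsf C_{\mathsf{EST}}/2]^2\subseteq(1+\epsilon)\mathcal R.\tag{2}$$

**Theorem 1.** Let $\mathsf C_{\mathsf{EST}}>0$ and $\epsilon\in(0,1)$.

**(a)** There is a $J$ such that, for every $\epsilon'>0$, there are $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$ and a task has an $(n|\lambda,n\delta)$ code, then it has a protocol with error $\lambda+\epsilon'$, at most $J$ modes, and cost in $(1+\epsilon)n\mathcal R$. At most $e^{A_j}$ distinct rules occur in mode $j$.

**(b)** For every $J$, there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and a task has a protocol with error $\lambda$, at most $J$ modes, and cost in $(1-\epsilon)n\mathcal R$, then it has an $(n|\lambda+e^{-cn},e^{-cn})$ code. This code runs the protocol over a channel code that depends on the protocol only through the sizes $A_j,B_j$.

None of the constants depends on the task or on $\lambda$.

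**Remark 1.** If $Z$ is constant, then $\mathcal R=\{a+b\le\mathsf C\}$, and Alice can draw and send the coin herself. For all function tasks, $n$ uses of a channel with capacity $\mathsf C>0$ are thus equivalent to $n\mathsf C+o(n)$ noiseless nats, with only private randomness on both sides.

Let $\mathrm{cc}_\lambda(f)$ be the one-way public-coin communication complexity of $f$. This is the least $\log B$ among one-mode protocols with error $\lambda$ and unrestricted $A$.

**Corollary 1.** Let $\mathsf C_{\mathsf{EST}}>0$. Let $f_n$ be total functions in which any two messages are distinguished by some query. The following are equivalent.

1. For every $\epsilon>0$, the tasks $f_n$ have codes of length $\lceil(1+\epsilon)n\rceil$ with vanishing error and leakage.
2. For every $\epsilon>0$, there are $J$ and $\lambda_n\to0$ such that, for large $n$, the messages can be partitioned into at most $J$ classes $\mathcal A$, each satisfying
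$$\big(\log\log(|\mathcal A|+2),\ \mathrm{cc}_{\lambda_n}(f_n|_{\mathcal A\times\mathcal Q})\big)\in(1+\epsilon)n\mathcal R .$$

In $K$-identification, the queries are the $K$-subsets of $[M]$, and the rate is $\frac1n\log\log M$. Capacity refers to vanishing error and leakage.

**Corollary 2.** For $K=\lceil e^{n\kappa}\rceil$ and $0\le\kappa<\mathsf C_{\mathsf{EST}}$, the effectively secret $K$-identification capacity is
$$\max_{\substack{U\text{ admissible}\\ I(U;Y)-I(U;Z)\ge\kappa}}I(U;Y)-\kappa .$$

For $\kappa=0$, this is the lower bound of [1]. For constant $Z$, it is $\mathsf C-\kappa$.

**Corollary 3.** Consider two wiretap channels with default distributions, positive effective secrecy capacities, and regions $\mathcal R,\mathcal R'$. For $\rho>0$, the inclusion $\mathcal R'\subseteq\rho\mathcal R$ is equivalent to the following statement. Every sequence of tasks solvable with vanishing error and leakage in $n$ uses of the second channel is so solvable in $\lceil(\rho+\epsilon)n\rceil$ uses of the first, for every $\epsilon>0$.

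## IV. Examples

### A. Reversely degraded broadcast channels

In the example of [1], $X=(X_1,X_2)$ consists of two bits. Bob receives each bit independently with probability $p\in(0,\frac12)$, and an erasure otherwise. Willie sees $Z=X_2$, and $Q_Z$ is uniform. Rates in this subsection are in bits.

Put $t=I(U;X_2)$. Then
$$I(U;Y)=I(U;Y_2)+I(U;Y_1|Y_2)\le pt+p .$$
Equality holds when the input is uniform and $U$ consists of $X_1$ and a copy of $X_2$ erased with probability $1-t$. Eliminating $t$ from (1) gives
$$\mathcal R=\{(a,b)\ge0:\ (1-p)a+b\le p\}.$$
Whatever the task, a communicated bit therefore costs $1/p$ channel uses, and a common random bit costs $(1-p)/p$. The ID capacity is $p/(1-p)$. At the value $p\approx0.3134$ used in [1], this is about $0.456$, whereas the upper bound there is about $0.627$.

### B. Problems with several admissible answers

Theorem 1 does not extend from functions to relations, even without Willie.

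**Proposition 1.** For every $L\ge1$, there are a binary erasure channel of capacity $\mathsf C>0$ and a sequence of relations with two properties. The relations are solvable with vanishing error in $n$ channel uses. For large $n$, every noiseless private-coin scheme with $B\le e^{Ln\mathsf C}$ symbols has error at least $1/5$.

*Proof.* Let bits arrive with probability $p$, where $9Lp<e^{-2L}$, and put $\ell=\lfloor pn/2\rfloor$. Alice has $x\in\{0,1\}^n$. A query is a family containing at least a fraction $1-1/n$ of the $\ell$-subsets of $[n]$. Bob must output $(T,x_T)$ for some $T$ in the family. Over the channel, Alice sends $x$ and Bob picks a uniform $\ell$-subset of the unerased positions. The error vanishes.

In a noiseless scheme, let $x$ be uniform. Call a symbol *likely* if its probability is at least $1/(8B)$. Given a likely symbol, the law of $x$ has divergence at most $\log(8B)$ from uniform. Each coordinate that can be guessed with probability at least $3/4$ contributes more than $1/8$ to this divergence. There are thus at most $9Lpn$ such coordinates.

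Exclude every $T$ that consists of such coordinates for some likely symbol. The excluded fraction is at most $e^{Lpn}(9Lp)^\ell\le1/n$. On the remaining family, Bob errs with probability at least $\frac78\cdot\frac14>\frac15$. ∎

## V. Auxiliary Covering and Sampling Results

In this section, $X,Y,S$ denote blocks of length $n$, and superscripts on channels are omitted.

### A. Regular inputs

Fix $\gamma\in(0,1)$. Mark each position independently with probability $\gamma$. Let $S_i=X_i$ at marked positions and $S_i=Y_i$ elsewhere. The alphabet of $S_i$ is the disjoint union of $\mathcal X$ and $\mathcal Y$, which we identify with $[d]$. This defines a memoryless channel $W_S$. Moreover, $X-S-Y$ is a Markov chain, and $P_{Y|S}$ does not depend on the input law.

Call a distribution $E$ on $\mathcal X^n$ *regular* if it satisfies the strong data processing inequality (cf. [20], [21])
$$D(\nu W_S\|EW_S)\le(1-\gamma)D(\nu\|E)\quad\text{for all }\nu.\tag{3}$$

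**Lemma 1.** For every input law, there is a finite $U$ with $U-X-YS$ such that every $P_{X|U=u}$ is regular and $I(U;X|Y)\le2\gamma n\log|\mathcal X|$.

*Proof.* Choose $U$ to maximize $I(U;S)-(1-\gamma)I(U;X)$. The maximum is attained, by the support lemma, and is nonnegative. Hence $I(U;X)-I(U;S)\le\gamma n\log|\mathcal X|$. Also $I(U;S)-I(U;Y)\le\gamma n\log|\mathcal X|$, since $S$ is determined by $Y$, the independent marks, and the marked inputs. Adding these gives the bound.

Suppose that $P_{X|U=u}$ violates (3) for some $\nu$. Split it as $t\nu+(1-t)\nu_t$, with $t$ small. The objective increases by a positive multiple of $t$, up to $O(t^2)$. This contradicts maximality. ∎

The next theorem says that the outputs of regular inputs have descriptions of subexponential length.

**Theorem 2.** For all $\gamma,\epsilon\in(0,1)$ and large $n$, there is a set of at most $\exp(e^{\epsilon n})$ distributions on $\mathcal Y^n$ that approximates $EW_Y$ within $\epsilon$ in $\ell_1$ for every regular $E$.

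The proof occupies Subsections A–C. We write $o_\theta(1)$ for quantities that tend to zero with $\theta$, uniformly in $n$ and $E$.

**Lemma 2.** Let $X\sim E$ be regular, and put $Q=EW_S$.

(i) $\bar d(P,Q)\le\frac2\gamma\sqrt{D(P\|Q)/n}$ for every $P$.

(ii) Let $U$ be arbitrarily coupled to $(X,S)$. If $I(U;S|X)\le n\theta$ and $I(U;X|S)\le n\theta$, then $I(U;S)\le n\,o_\theta(1)$.

(iii) $\operatorname{Var}g(Y)\le\gamma^{-1}\mathbb E\operatorname{Var}(g(Y)|X)$ for every $g$.

*Proof.* (i) Let $\mu=P\times P_{X|S}$ and $P'=\mu_XW_S$. Then
$$D(P\|Q)=D(\mu_X\|E)+D(\mu_{S|X}\|W_S|\mu_X).$$
Resampling gives $\bar d(P,P')\le\sqrt{D(P\|Q)/n}$, and (3) gives $D(P'\|Q)\le(1-\gamma)D(P\|Q)$. Iterate, and sum the geometric series.

(ii) Resample $S$ given $(U,X)$ to obtain a true channel output $S'$. By (3),
$$I(U;X)\le I(U;S)+n\theta\le I(U;S')+n\,o_\theta(1)\le(1-\gamma)I(U;X)+n\,o_\theta(1).$$
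Now use $I(U;S)\le I(U;X)+n\theta$.

(iii) Expanding (3) to second order around $E$ shows that the squared maximal correlation of $X$ and $S$ is at most $1-\gamma$. The same then holds for $X$ and $Y$. Hence $\operatorname{Var}\mathbb E[g|X]\le(1-\gamma)\operatorname{Var}g$. ∎

### B. Covering in Hamming distance

**Lemma 3.** For every $\omega\in(0,1)$, there is a constant $C'$ such that, for large $n$, the laws $EW_S$ with $E$ regular are covered by $\exp(n^{C'})$ balls of $\bar d$-radius $\omega$.

*Proof.* We approximate $Q=EW_S$ by a rounded Gaussian polynomial of bounded degree. Put $s_0=\omega/200$. Small constants $\theta,r,\tau,\beta$ are chosen in this order, independently of $n$ and $E$. The letter $C$ denotes constants that depend only on $d$ and $s_0$.

*Step 1: A noise level.* Regard $S$ as a vector in $\mathbb R^n$, and put $V_s=S+\sqrt sN$. By (G1) and the pigeonhole principle, for $r$ small there is an interval $[s,s+2r]\subseteq[s_0,2s_0]$ with
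$$\mathsf F(V_{s+2r})\ge g^2-\theta n,\qquad g:=\sqrt{\mathsf F(V_s)}\le\sqrt{n/s_0}.\tag{4}$$

*Step 2: A nearby density with Lipschitz score.* We use a proximal step for entropy [22], regularized by a barycentric term as in weak transport [23]. Quantize $V_s$ to $V'$, with $\|V'-V_s\|\le\tau$. Let $V'$ take values $v_1,\dots,v_L$ with positive probabilities $\pi_1,\dots,\pi_L$. For $c\in\mathbb R^L$, define
$$\Psi_c(v)=\max_{p}\Big\{\sum_kp_k\Big(c_k-\frac{|v-v_k|^2}{2\tau}\Big)-\frac\beta2\Big|\sum_kp_kv_k\Big|^2+\frac{H(p)}{\log(L+1)}\Big\},$$
where $p$ ranges over distributions on $[L]$. The maximizer $p(v)$ is unique. Put $\bar v(v)=\sum_kp_k(v)v_k$. Then
$$\partial\Psi_c/\partial c_k=p_k(v),\qquad\nabla\Psi_c(v)=(\bar v(v)-v)/\tau .$$
Strong concavity in $\bar v$ gives $\beta\tau|\bar v(v)-\bar v(v')|^2\le\langle v-v',\bar v(v)-\bar v(v')\rangle$. So $\nabla\Psi_c$ is Lipschitz, with a constant $\Lambda$ that depends only on $\beta$ and $\tau$.

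The function $\log\int e^{\Psi_c}-\sum_k\pi_kc_k$ is invariant under adding a constant to all $c_k$. Up to an additive constant, it is at least $\max_kc_k-\sum_k\pi_kc_k$. It therefore has a minimizer, which we normalize so that $e^\Psi:=e^{\Psi_c}$ is a density.

Let $\tilde V\sim e^\Psi$. Stationarity in $c$ gives $\mathbb Ep_k(\tilde V)=\pi_k$. Drawing an index from $p(\tilde V)$ thus couples $\tilde V$ with $V'$, and hence with $V_s$. Put $x=\|\tilde V-V'\|/\tau$. Jensen's inequality gives $\|\nabla\Psi(\tilde V)\|\le x$.

To bound $x$, use (G2) to couple $V''\sim V_{s+2\tau}$ so that $\|V''-V'\|\le\tau(g+1)$. We have
$$h(V'')+\mathbb E\Psi(V'')\le0=h(\tilde V)+\mathbb E\Psi(\tilde V).$$
On the left, bound $\Psi(V'')$ from below by taking $p$ to be the point mass at $V'$. On the right, drop the term with $\beta$ and bound the entropy term by $1$. This yields
$$h(\tilde V)-\frac{\tau x^2}2+1\ge h(V'')-\frac{\tau(g+1)^2}2-C\beta n .$$
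For $\tau\le r$, (G1) and (4) give $h(V'')\ge h(V_s)+\tau(g^2-\theta n)$. By (G3),
$$h(\tilde V)\le h(V_s)+\tau g(x+1)+\frac{\tau^2(x+1)^2}{2s_0}.$$
Combining these three inequalities,
$$\frac{(x-g)^2}2\le\theta n+2g+\frac12+\frac{\tau(x+1)^2}{2s_0}+\frac{C\beta n+1}\tau .$$
For $\tau$ small, then $\beta$ small and $n$ large, this implies $x\le g+2\sqrt{\theta n}$. Hence
$$\|\nabla\Psi(\tilde V)\|\le g+2\sqrt{\theta n},\qquad\|\tilde V-V_s\|\le C\tau\sqrt n.\tag{5}$$

*Step 3: A diffusion.* Run the stationary diffusion
$$d\Xi_t=\nabla\Psi(\Xi_t)\,dt+\sqrt2\,dB_t,\qquad U:=\Xi_0\sim e^\Psi .$$
Girsanov's theorem gives $\mathbb ED(P_{\Xi_1|U}\|\mathcal N(U,2I))\le\|\nabla\Psi(\tilde V)\|^2/4$. Changing the reference to $\mathcal N(0,2I)$ adds at most $\|\tilde V\|^2/4$. Thus $I(U;\Xi_1)\le Cn$.

The entropy dissipation identity [17, Ch. 11] applies because $-\Psi$ is semiconvex. It gives
$$\int_1^\infty\big\|\nabla\log p_{\Xi_t|U}(\Xi_t)-\nabla\Psi(\Xi_t)\big\|^2dt\le I(U;\Xi_1)\le Cn.$$
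Choose $t\in[1,1+C/\theta]$ at which the integrand is at most $\theta n$, and write $\Xi=\Xi_t$. By (5),
$$\mathsf F(\Xi|U)\le(g+3\sqrt{\theta n})^2.\tag{6}$$

*Step 4: The starting point is nearly forgotten.* Since $\Xi$ has the law of $\tilde V$, we can attach a copy of $V_s$ to it as in (5). Put $V=V_s+\sqrt{2r}N$, with fresh noise.

For $r'\in\{r,2r\}$, (G3) shows that $h(V_s+\sqrt{r'}N|U)$ and $h(\Xi+\sqrt{r'}N|U)$ differ by at most $\theta rn$, if $\tau$ is small. Subtracting the two noise levels and using (G1),
$$\tfrac r2\,\mathsf F(V|U)\le\tfrac r2\,\mathsf F(\Xi|U)+2\theta rn .$$
Together with (4) and (6), this gives
$$\mathbb E\Big|\nabla\log\frac{p(V|U)}{p(V)}\Big|^2=\mathsf F(V|U)-\mathsf F(V)\le C\sqrt\theta\,n.\tag{7}$$

The vector $V$ has the law of $V_{s+2r}$. Draw $(X,S)$ from its posterior given $V$, independently of everything else. As a function of $v$, the ratio $p(v|u,x)/p(v|x)$ is proportional to $p(v|u)/p(v)$. The same holds with $S$ in place of $X$. By (G4) and (7), both $I(U;V|X)$ and $I(U;V|S)$ are at most $C\sqrt\theta n$.

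These quantities bound $I(U;S|X)$ and $I(U;X|S)$, respectively. Lemma 2(ii) and (i) now show that, for $\theta$ small,
$$\mathbb E\,\bar d(P_{S|U},Q)\le s_0.\tag{8}$$
Moreover, $\|S-\Xi\|\le\sqrt{2s_0n}+\sqrt{2rn}+C\tau\sqrt n\le2\sqrt{s_0n}$.

*Step 5: Counting.* Approximate $\Xi$ by the Euler scheme with $k$ steps. The result is $\Phi_U(N')$, where $N'\in\mathbb R^{kn}$ is standard Gaussian and independent of $U$. Increments of the diffusion over time $\Delta\le1$ have norm at most $C\sqrt{n\Delta}$. By Gronwall's inequality, a constant $k$ therefore ensures $\|\Xi-\Phi_U(N')\|\le\sqrt{s_0n}$.

Each $\Phi_u$ is Lipschitz with constant $\Lambda'=e^{\Lambda t}\sqrt{2t}$, which is bounded independently of $n$ and $E$. Its Jacobian has squared Frobenius norm at most $n\Lambda'^2$. Truncating its Hermite expansion at degree $\ell$ thus causes a squared error of at most $n\Lambda'^2/\ell$. For a constant $\ell$, we obtain polynomial maps $p_u$ with $\|S-p_U(N')\|\le4\sqrt{s_0n}$.

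By (8) and Markov's inequality, some $u$ satisfies both
$$\bar d(P_{S|U=u},Q)\le3s_0,\qquad\mathbb E\big[|S-p_u(N')|^2\,\big|\,U=u\big]\le48s_0n .$$
This $p_u$ lies in the ball of radius $2d\sqrt n$ of a fixed Hilbert space of dimension $n\binom{kn+\ell}\ell$. That ball has a $1$-net of size $\exp(n^{C'})$.

Replace $p_u$ by a nearest point $p$ of the net, and round $p(N')$ to $[d]^n$. A wrong symbol requires a deviation of at least $1/2$. The resulting law is therefore within $4\cdot49s_0+3s_0\le\omega$ of $Q$. ∎

### C. Covering in variational distance

**Lemma 4.** For every $\alpha>0$, there is a $\theta>0$ with the following property. Let $E$ be regular, and let $\mathcal A_1,\mathcal A_2,\dots$ be disjoint sets with $\Pr(S\in\mathcal A_k)\le e^{-\alpha n}$. Then $\Pr(S\in\mathcal A_{\hat k(Y)})\le e^{-\theta n}$ for every guess $\hat k$, possibly randomized.

*Proof.* It suffices to treat deterministic guesses. Suppose the bound fails, and condition $(X,Y,S)$ on a correct guess. The new law $\mu$ has divergence at most $n\theta$ from the original one. Under $\mu$, the index $U=\hat k(Y)$ is also a function of $S$, and $H(U)\ge n(\alpha-\theta)$.

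Resample $S$ given $(X,Y)$. This produces $S'$ with fresh independent marks, and $H(U|S')\le n\,o_\theta(1)$. Shearer's inequality for divergence from a product measure gives
$$H(U|X)-n\,o_\theta(1)\le I(U;S'|X)\le(1-\gamma)D(\mu_{Y|UX}\|W_Y|\mu_{UX})\le(1-\gamma)\big(H(U|X)+n\theta\big).$$
Hence $H(U|X)\le n\,o_\theta(1)$. It follows that $D(\mu_{S|UX}\|W_S|\mu_{UX})\le H(U|X)+n\theta\le n\,o_\theta(1)$.

Now resample $S$ given $(U,X)$ to obtain a true channel output $S''$. By (3),
$$H(U)-n\,o_\theta(1)\le I(U;S'')\le(1-\gamma)D(\mu_{X|U}\|E|\mu_U)\le(1-\gamma)\big(H(U)+n\theta\big).$$
For small $\theta$, this contradicts $H(U)\ge n(\alpha-\theta)$. ∎

*Proof of Theorem 2.* It suffices to bound the number of regular inputs $E_1,\dots,E_M$ whose outputs $E_mW_Y$ are pairwise more than $\epsilon$ apart. Put $\alpha=\epsilon/4$ and $\eta=\epsilon/50$. Take $\theta$ from Lemma 4, and put $\ell=\lceil5\log d/\theta\rceil$ and $\rho=\alpha/(4\ell)$.

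*Step 1: A common reference.* By Lemma 3, at the cost of a factor $\exp(n^{C'})$ in $M$, we may assume that the laws $Q_m=E_mW_S$ lie in one ball of radius $\omega$. Let $m$ be uniform, and let $\bar Q$ be the average of the $Q_m$. Then $I(m;S)\le n\varphi(2\omega)$. Choose $\omega$ so that $\varphi(2\omega)\le\eta\rho/2$, and put
$$g_m=\frac{Q_m}{\bar Q}\,\mathbf 1\{Q_m\le e^{\rho n}\bar Q\}.$$
The positive part of an information density has mean at most the mutual information plus one. Hence $\Pr(g_m(S)=0)\le\eta$.

Let $\Omega_0$ consist of the strings $s$ with $\Pr(g_m(s)>0|S=s)\ge\frac12$ and $\bar Q(s)\ge\eta d^{-n}$. Then $\bar Q(\Omega_0^c)\le3\eta$. Define $Tf=\mathbb E[f(S)|Y]$. This operator and all norms below refer to the averaged law.

*Step 2: Removing small sets that $Y$ can detect.* Call a nonempty $\mathcal A\subseteq\Omega_0$ *exceptional* if
$$\bar Q(\mathcal A)\le e^{-2\alpha n}\quad\text{and}\quad\|T\mathbf 1_{\mathcal A}\|_2^2\ge e^{-\theta n/2}\bar Q(\mathcal A).$$
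Take a maximal disjoint family $\{\mathcal A_k\}$ of exceptional sets. Guess $k$ with probability $\Pr(S\in\mathcal A_k|Y)$. Since $m-S-Y$ is a Markov chain, the probability that the guess is correct and $g_m(S)>0$ is at least
$$\tfrac12\sum_k\|T\mathbf 1_{\mathcal A_k}\|_2^2\ge\tfrac12e^{-\theta n/2}\,\bar Q\Big(\bigcup_k\mathcal A_k\Big).$$
For each $m$, the sets $\mathcal A_k\cap\{g_m>0\}$ have $Q_m$-measure at most $e^{-\alpha n}$. By Lemma 4, the same probability is at most $e^{-\theta n}$. So, for large $n$, the set $\Omega=\Omega_0\setminus\bigcup_k\mathcal A_k$ satisfies $\bar Q(\Omega^c)\le4\eta$. It has no exceptional subset.

*Step 3: Counting eigenvalues.* Let $f\ge0$ be supported on $\Omega$, with $\|f\|_1\le1$. The part of $f$ below $e^{2\alpha n}$ has $L^2$ norm at most $e^{\alpha n}$. The rest splits into $O(n)$ dyadic level sets, each of measure at most $e^{-2\alpha n}$. None of them is exceptional, so for large $n$,
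$$\|Tf\|_2\le e^{\alpha n}+e^{-\theta n/5}\|f\|_2.\tag{9}$$
The positive semidefinite operator $R=\mathbf 1_\Omega T^*T\mathbf 1_\Omega$ preserves this class of functions, and $\|Rf\|_2\le\|Tf\|_2$.

For $s\in\Omega$, put $f_s=\mathbf 1_{\{s\}}/\bar Q(s)$, so that $\|f_s\|_2\le d^n$. Applying (9) $\ell$ times gives $\|R^\ell f_s\|_2\le3e^{\alpha n}$. Therefore
$$\operatorname{tr}R^{2\ell}=\sum_{s\in\Omega}\bar Q(s)\|R^\ell f_s\|_2^2\le9e^{2\alpha n}.$$
It follows that at most $9e^{3\alpha n}$ eigenvalues of $R$ exceed $e^{-2\rho n}$. Since $\|g_m\|_2^2\le e^{\rho n}$, all functions $T(g_m\mathbf 1_\Omega)$ lie within $e^{-\rho n/2}$, in $L^2$ and hence in $L^1$, of one subspace of dimension at most $9e^{3\alpha n}$.

*Step 4: Counting messages.* The density of $E_mW_Y$ is $T(Q_m/\bar Q)$. The average of $\|Q_m/\bar Q-g_m\mathbf 1_\Omega\|_1$ is at most $5\eta$. Hence at least half of these densities lie within $10\eta+o(1)\le\epsilon/4$ of the subspace. Their approximants are $\epsilon/2$-separated and have $L^1$ norm at most $2$. Comparing volumes,
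$$M\le2(1+8/\epsilon)^{9e^{3\alpha n}}.$$
After restoring the factor $\exp(n^{C'})$, this is at most $\exp(e^{\epsilon n})$ for large $n$. ∎

### D. Sampling that preserves all queries

**Lemma 5.** For $j\in[J]$, let $P_j$ be a distribution on a finite set $\Omega_j$, and let $K_j\ge1$. Let $\mathcal F_j$ be a finite set of functions $w:\Omega_j\to[0,K_j]$ with $\mathbb E_{P_j}w\le1$. Assign to each message a distribution $\pi(\cdot|m)$ and functions $w_{m,j}\in\mathcal F_j$. Suppose that there are decoders $g_q$ with
$$\sum_{j,y}\pi(j|m)\,w_{m,j}(y)P_j(y)\,g_q\big(f(m,q)\,\big|\,j,y\big)\ge1-\lambda\tag{10}$$
whenever $f(m,q)$ is defined. Let $L_j\ge1$ be an integer that bounds either $|\Omega_j|$ or the number of messages with $\pi(j|m)>0$.

Then, for every $\zeta\in(0,1)$, the task has a protocol with error $\lambda+9\zeta$ and
$$A_j=\lceil\log(2|\mathcal F_j|L_j)\rceil,\qquad B_j=\lceil K_j/\zeta^2\rceil .$$
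Its rule in mode $j$ depends on $m$ only through $w_{m,j}$.

*Proof.* Fix a mode and omit its index. Draw $N=AB$ independent points $y_{r,k}\sim P$. For a subprobability vector $\beta$ on $\mathcal F\times[L]$, put
$$\psi_\beta(y)=\max_o\sum_w\beta(w,o)w(y),\qquad\Delta_1=\sup_\beta\Big[\mathbb E_P\psi_\beta-\frac1N\sum_{r,k}\psi_\beta(y_{r,k})\Big].$$

Maurer's contraction inequality [24] states that, for independent random signs and a $1$-Lipschitz function $\psi$ on Euclidean space,
$$\mathbb E\sup_v\sum_i\varepsilon_i\psi(v_i)\le\sqrt2\,\mathbb E\sup_v\sum_{i,o}\varepsilon_{i,o}v_{i,o}.$$
We apply it to the maximum of the coordinates, after symmetrization. The resulting expression is linear in $\beta$, so
$$\mathbb E\Delta_1\le\frac{2\sqrt2}N\,\mathbb E\max_{w,o}\Big(\sum_{r,k}\varepsilon_{r,k,o}\,w(y_{r,k})\Big)^+ .$$
For $t=\zeta/K$, we have $\mathbb Ee^{t\varepsilon w}\le e^{t^2K}$. The expected maximum is thus at most $A/t+NtK\le2N\zeta$. Hence $\mathbb E\Delta_1\le6\zeta$.

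Next, put
$$\sigma_r(w)=\frac1B\sum_kw(y_{r,k}),\qquad\Delta_2=\max_w\frac1A\sum_r(\sigma_r(w)-1)^+ .$$
The inequality $e^z\le1+z+z^2$ on $[0,1]$ gives $\mathbb Ee^{(\sigma_r-1)/\zeta}\le e$. So $\mathbb Ee^{(\sigma_r-1)^+/\zeta}\le e^2$, and $\mathbb E\Delta_2\le\zeta(\log|\mathcal F|+2A)/A\le3\zeta$. In every mode, fix points with $\Delta_1+\Delta_2\le9\zeta$.

Given $r$ and $w=w_{m,j}$, Alice sends $k$ with probability at least
$$\frac{w(y_{r,k})}{B\max\{1,\sigma_r(w)\}},$$
and assigns any remaining probability arbitrarily. The law of $(r,k)$ falls short of the weights $w(y_{r,k})/N$ by total mass at most $\Delta_2$.

Fix a query $q$ and a prior on the messages for which $f(m,q)$ is defined. Let $p_j$ be the probability of mode $j$. Let $\beta_j$ be the law of $(w_{m,j},f(m,q))$ given that mode. Retaining one maximizing answer for each $y$ does not change $\psi_{\beta_j}$, so $L_j$ answers suffice.

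By (10), $\sum_jp_j\mathbb E_{P_j}\psi_{\beta_j}\ge1-\lambda$. The maximum a posteriori decoder of the protocol therefore succeeds with probability at least $1-\lambda-9\zeta$. This holds for every prior. By the minimax theorem, one randomized decoder for $q$ achieves it for every message. ∎

## VI. Proof of Theorem 1

### A. From codes to protocols

*Step 1: Single-letterization.* We claim that there is a $\xi\in(0,1)$, depending only on $\epsilon$, the channel and $Q_Z$, with the following property. Let $G-X^n-Y^nZ^n$ be a Markov chain through the channel, and let $a,b\ge0$ satisfy
$$D(P_{Z^n}\|Q_Z^n)\le n\xi,\quad I(G;Y^n)\ge n(a+b-\xi),\quad I(G;Y^n)-I(G;Z^n)\ge n(b-3\xi).\tag{11}$$
Then $(a+6\xi,b+6\xi)\in(1+\epsilon)\mathcal R$.

Let $T$ be uniform on $[n]$, and put $\tilde U=(G,T,Y^{T-1},Z_{T+1}^n)$. Then $\tilde U-X_T-Y_TZ_T$ is a Markov chain, and $I(G;Y^n)\le nI(\tilde U;Y_T)$. By [25, Lemma 17.12],
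$$H(Y^n|G)-H(Z^n|G)=n\big[H(Y_T|\tilde U)-H(Z_T|\tilde U)\big].$$
Also $H(Y^n)\le nH(Y_T)$, and
$$D(P_{Z^n}\|Q_Z^n)=\big[nH(Z_T)-H(Z^n)\big]+nD(P_{Z_T}\|Q_Z),$$
where both terms are nonnegative. Consequently,
$$I(\tilde U;Y_T)\ge a+b-\xi,\quad I(\tilde U;Y_T)-I(\tilde U;Z_T)\ge b-4\xi,\quad D(P_{Z_T}\|Q_Z)\le\xi .$$
By the support lemma and compactness, the distance of $(a,b)$ from $\mathcal R$ tends to zero uniformly as $\xi\to0$. The claim follows from (2).

Put
$$J=\lceil\log|\mathcal Y|/\xi\rceil,\qquad\zeta=\min\{\xi,\epsilon'/(12J)\},\qquad\delta=\xi\zeta/2,$$
and choose $\gamma$ with $2\gamma\log|\mathcal X|\le\xi\zeta$. For the rest of this subsection, $X,Y,Z$ again denote blocks. All $o(\cdot)$ terms are uniform over codes and messages.

*Step 2: The modes.* For each message $m$, decompose $E_m$ by Lemma 1. Let $Q_m$ be the law of $Y$, and let $Q_{m,u}$ be its law given $U=u$. Put
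$$\imath=\log\frac{Q_{m,U}(Y)}{Q_m(Y)}.$$
Deleting coordinate $i$ changes this information density by
$$\log Q_{m,U}(Y_i|Y_{-i})-\log Q_m(Y_i|Y_{-i}).$$
Since $p\log^2p\le1$ on $[0,1]$, the second moment of this change is at most $4|\mathcal Y|$. The Efron–Stein inequality given $(U,X)$, followed by Lemma 2(iii), gives
$$\mathbb E\operatorname{Var}(\imath|U)\le4|\mathcal Y|n/\gamma.\tag{12}$$

Define the mode $j(u)=\min\{J,\ 1+\lfloor\mathbb E[\imath|U=u]/(n\xi)\rfloor\}$. Let $\pi(j|m)=\Pr(j(U)=j)$, and let $Q_{m,j}$ be the law of $Y$ given $j(U)=j$. Put
$$\mathcal G_{m,j}=\{j(U)=j,\ (j-2)\xi n\le\imath\le(j+1)\xi n\},\qquad a_j=\max\{0,(j-2)\xi\}.$$
Since $\imath\le-\log Q_m(Y)$, we have $\Pr(\imath>n\log|\mathcal Y|+n\xi)\le e^{-n\xi}$. With (12), this shows that $\bigcup_j\mathcal G_{m,j}$ has probability $1-o(1)$.

*Step 3: The rates of a mode.* A *piece* of mode $j$ is a pair $(m,\mathcal E)$, where $\mathcal E\subseteq\mathcal G_{m,j}$ is an event determined by $(U,Y)$ with probability at least $\zeta$. Let $\mu$ be the law of $(U,X,Y)$ conditioned on $\mathcal E$. Then
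$$\begin{aligned}
I_\mu(U;Y)&\ge na_j+\log\zeta, & I_\mu(U;X|Y)&\le n\xi,\\
D(\mu_{Y|UX}\|W_Y|\mu_{UX})&\le\log(1/\zeta),\qquad & D(\mu_XW_Z\|Q_Z^n)&\le n\xi .
\end{aligned}\tag{13}$$
The two bounds on the left hold because conditioning multiplies the joint law on $\mathcal E$ by $1/\Pr(\mathcal E)$, and each marginal by at most that factor. The upper right bound follows from Lemma 1 and $\Pr(\mathcal E)I_\mu(U;X|Y)\le I(U;X|Y)$. For the last bound, $\mu_XW_Z\le E_mW_Z/\zeta$, so the divergence is at most $\log(1/\zeta)+(n\delta+1)/\zeta$.

Suppose that mode $j$ has a piece. Consider the finite channel that maps each piece to the output law $\mu_Y$. Let $nb_j$ be its capacity, $\Pi$ an optimal random input, and $P_j$ the optimal output law. Then
$$D(\mu_Y\|P_j)\le nb_j\quad\text{for every piece}.\tag{14}$$

Put $G=(\Pi,U)$. By (13),
$$I(G;Y)=nb_j+I(U;Y|\Pi)\ge n(a_j+b_j)+\log\zeta .$$
Resample $Y$ given $(G,X)$ to obtain a true channel output $Y'$, and generate $Z$ with it through the channel. Then $I(G;Y')\ge I(G;Y)-o(n)$. By (13), we also have $I(\Pi;Z)+D(P_Z\|Q_Z^n)\le n\xi$, and
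$$I(G;Z)\le n\xi+I(U;X|\Pi)\le2n\xi+I(U;Y|\Pi).$$
So (11) holds for large $n$, and
$$(a_j+6\xi,\ b_j+6\xi)\in(1+\epsilon)\mathcal R.\tag{15}$$

*Step 4: Bounded densities.* Fix $m$, and write $\pi=\pi(j|m)$. The measure $\nu(y)=\Pr(\mathcal G_{m,j},Y=y)$ differs from $\pi Q_{m,j}$ by mass $o(1)$. The set $\{\nu>e^{nb_j}P_j\}$ has $\nu$-mass less than $\zeta$, since otherwise it would define a piece that violates (14). With $K_j=e^{nb_j}/\zeta$, it follows that
$$\pi\,\|(Q_{m,j}-K_jP_j)^+\|_1\le\zeta+o(1).\tag{16}$$
If $\pi<\zeta$, this bound is immediate.

*Step 5: Few densities.* We apply soft covering [26] to the regular components. Draw $N_j=\lceil e^{(j+2)\xi n}\rceil$ independent values of $U$ given $j(U)=j$, and average their laws $Q_{m,u}$.

Put $\Theta=e^{(j+1)\xi n}$, and truncate each $Q_{m,u}$ to the set where $Q_{m,u}\le\Theta Q_m$. The discarded mass, weighted by $\pi$, is $o(1)$ in expectation. At each $y$, the truncated average has variance at most $\Theta Q_m(y)Q_{m,j}(y)/N_j$. Since $\pi Q_{m,j}\le Q_m$, its expected $\ell_1$ deviation, weighted by $\pi$, is at most $\sqrt{\Theta/N_j}=o(1)$.

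Fix a sample with weighted error $o(1)$. Replace each component by its approximant from Theorem 2, applied with parameter $\zeta$. The resulting average $\hat Q_{m,j}$ satisfies
$$\pi\,\|\hat Q_{m,j}-Q_{m,j}\|_1\le\zeta+o(1).\tag{17}$$
On the support of $P_j$, put $w_{m,j}=\min\{\hat Q_{m,j}/P_j,K_j\}$. These functions form a set $\mathcal F_j$ with
$$\log|\mathcal F_j|\le N_je^{\zeta n}\le2e^{n(a_j+5\xi)}.$$
A mode without pieces has probability at most $\zeta+o(1)$ under every message. For such a mode, take $\mathcal F_j=\{0\}$, $K_j=1$, and $P_j$ a point mass.

*Step 6: The protocol.* By (16) and (17), the decoders of the original code satisfy (10) with error $\lambda+3J\zeta$. Apply Lemma 5 with $L_j=|\mathcal Y|^n$. The error is at most $\lambda+12J\zeta\le\lambda+\epsilon'$.

For large $n$, a mode with pieces has $\log A_j\le n(a_j+6\xi)$ and $\log B_j\le n(b_j+\xi)$. The other modes have cost $o(n)$. By (15), the cost lies in $(1+\epsilon)n\mathcal R$. The number of rules in mode $j$ is at most $|\mathcal F_j|\le e^{A_j}$. This proves part (a). ∎

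### B. From protocols to codes

Alice's symbol may depend arbitrarily on the coin. The channel code must therefore work for all rules simultaneously.

First consider one mode, with $(a,b)=\frac1n(\log A,\log B)\in(1-\epsilon/2)\mathcal R$. By (2), every such pair satisfies (1) strictly for some admissible $U$. By compactness, there are $g>0$ and finitely many pairs $(U,R)$ such that one of them always satisfies
$$\max\{a,I(U;Z)\}+g\le R\le I(U;Y)-b-g .$$
Put $L=\lceil e^{nR}/A\rceil\ge e^{ng}$. Draw independent codewords $u^n(r,l,k)\sim P_U^n$, for $(r,l,k)\in[A]\times[L]\times[B]$. Alice draws $r$ and $l$ uniformly, chooses $k$ by her rule, and sends the codeword through the prefix channel $P_{X|U}^n$. Bob looks for the unique jointly typical codeword and applies the protocol decoder to $(r,k)$.

*Reliability.* The expected average decoding error is exponentially small. So there is a $c'>0$ such that, with probability tending to one, at most a fraction $e^{-c'n}$ of the codewords have error above $e^{-c'n}$. Call these codewords bad.

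Given the unordered list of codewords, their assignment to indices is uniform, and badness does not depend on that assignment. Apply Hoeffding's inequality for sampling without replacement to the $L$ codewords with given $(r,k)$. Their bad fraction exceeds $e^{-c'n}+e^{-ng/4}$ with probability at most $\exp(-2e^{ng/2})$. By a union bound, with probability tending to one, the error is exponentially small for every $(r,k)$.

*Effective secrecy.* A deterministic rule $k(r)$ selects $AL\ge e^{nR}$ independent codewords. By soft covering, the expected variational distance of Willie's output from $Q_Z^n$ is exponentially small. As in [27], McDiarmid's inequality shows that the distance exceeds its mean by $e^{-ng/4}$ with probability at most $\exp(-2Ae^{ng/2})$. There are only $B^A=\exp(A\cdot O(n))$ deterministic rules, so a union bound covers all of them. Randomized rules are mixtures of these.

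All output laws are supported on the support of $Q_Z^n$. Their divergence from $Q_Z^n$ is thus at most $O(n)$ times their variational distance. Hence one codebook has exponentially small error and leakage for all rules.

*Several modes.* Alice sends $j$ in the first $\lceil\epsilon n/4\rceil$ channel uses, by the same construction with $A=1$ and $B=J$. She uses the code of mode $j$ in the remaining $n'$ uses. This is possible because $(1-\epsilon)n\le(1-\epsilon/2)n'$ for large $n$. Given $j$, the two blocks are independent, so their divergences add. By convexity, the bound survives averaging over $j$. This proves part (b). ∎

### C. Proofs of the corollaries

*Corollary 1.* Assume statement 1, and apply Theorem 1(a). Since $J$ does not depend on $\epsilon'$, we may let $\epsilon'$ tend to zero slowly. This gives protocols with $J$ modes and error $\lambda_n'\to0$.

Assign each message to its most probable mode. On the class of mode $j$, that mode alone has error at most $J\lambda_n'$. Once this is below $1/2$, distinct messages of the class need distinct rules. The class therefore has at most $e^{A_j}$ elements, and its communication complexity is at most $\log B_j$. Statement 2 follows.

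Conversely, use one mode per class. In Lemma 5, let $\Omega_j$ consist of the pairs of coin and symbol in an optimal public-coin protocol for the class $\mathcal A$, with $P_j$ uniform. Then $K_j=e^{\mathrm{cc}_{\lambda_n}}$, and $|\mathcal F_j|,L_j\le|\mathcal A|$. Take $\zeta=1/n$ and apply Theorem 1(b). ∎

*Corollary 2.* Public hashing to $\lceil K/\lambda\rceil$ values solves $K$-identification with error $\lambda$.

For a lower bound on the complexity, fix any $K$ messages. If $M\ge2K$, every subset of them is cut out by a query. Choose the subset by random signs $\varepsilon_m$. A one-mode protocol with rules $P_m(k|r)$ must then satisfy
$$1-2\lambda\le\mathbb E_{r,\varepsilon}\sum_k\Big|\frac1K\sum_m\varepsilon_mP_m(k|r)\Big|\le\sqrt{B/K}.$$
Every class with at least $K$ messages thus has complexity at least $n\kappa-O(1)$.

If a rate $R>0$ is achievable, apply Corollary 1 to the largest class. This gives $(R,\kappa)\in\mathcal R$, which is the stated upper bound. If $R$ is below the stated value and $\kappa<\mathsf C_{\mathsf{EST}}$, then convexity gives $(R,\kappa)\in(1-\epsilon)\mathcal R$ for some $\epsilon>0$. Hashing with $\lambda=1/n$, Lemma 5 and Theorem 1(b) give the codes. Rounding Bob's acceptance probabilities at $1/2$ makes his decisions deterministic, as in [1], and at most doubles the error. ∎

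*Corollary 3.* If $\mathcal R'\subseteq\rho\mathcal R$, apply Theorem 1(a) to the second channel and Theorem 1(b) to the first. For the converse, apply the hypothesis to $K$-identification with $(R,\kappa)$ in the interior of $\mathcal R'$. The proof of Corollary 2 gives $(R,\kappa)\in(\rho+\epsilon)\mathcal R$ for every $\epsilon>0$. Taking closures completes the proof. ∎

## VII. Conclusion

For a discrete memoryless wiretap channel with positive effective secrecy capacity, the region $\mathcal R$ determines, to first order, which one-way function tasks can be solved. What remains of task-oriented code design is a noiseless problem of communication complexity. The auxiliary variable sought in [1] arises by splitting each encoding distribution into regular components. Their outputs have short descriptions, so only the number of components contributes to the coin rate.

Three questions are not settled here. The theorem does not cover $\mathsf C_{\mathsf{EST}}=0$. For secrecy without a prescribed i.i.d. default, different modes must share one output law at Willie, and we do not know which sets of rate pairs are compatible. Finally, Proposition 1 shows that relations require a finer invariant of the channel than $\mathcal R$.
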